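# Smallest enclosing ball for probabilistic data: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ independent random points in $\mathbb{R}^d$, each of which may be absent, the probabilistic smallest enclosing ball problem asks for a center whose expected distance to the farthest point is minimum. Feldman, Munteanu and Sohler proved that approximately solving a small sampled 1-median instance gives a $(1+\varepsilon)$-approximation. We give a short proof of their theorem, for the same algorithm, sample bound and subroutine accuracy. It consists of two elementary lemmas, and the only tools it quotes are the inequalities of Markov and Hoeffding. The main step tests the sample at a single random point.

## 1 Introduction

When data comes from unreliable measurements, an input point is naturally modeled by a distribution over a few locations, together with some probability of being missing. A center must then be chosen before the points are known, and it is judged by the expected radius needed to enclose them. This expectation ranges over exponentially many outcomes. Feldman, Munteanu and Sohler [6] showed that it suffices to sample a few outcomes, round them to a grid and pass them to any sufficiently accurate 1-median subroutine. The difficulty is that the subroutine's answer depends on the sample, so one must show that *every* center that is good for the sample is good for the input. This note gives a short way to do so.

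### 1.1 Related work

Approximation algorithms for clustering probabilistic data go back to Cormode and McGregor [5] and to Guha and Munagala [8]. The first $(1+\varepsilon)$-approximation for the smallest enclosing ball is Theorem 3 of [6]. Its proof adapts the analysis of sampling for 1-median by Ackermann, Blömer and Sohler [1], which builds on a comparison lemma of Indyk and Thorup [14].

Later work uses different algorithms. Krivošija and Munteanu [12] keep the reductions of [6] and obtain running time linear in $d$. They combine stochastic subgradient descent with an initialization step, an estimate of the optimal cost and a final selection among candidates. Huang and Li [11] and Gelten et al. [7] treat $k$ centers.

There are also sharper sampling bounds for neighboring problems. Carmon, Livni and Yehudayoff [4] give additive guarantees for bounded convex Lipschitz losses on a ball. For the ordinary geometric median, a sample size independent of $d$ suffices; see Carmel, Krauthgamer and Petruschka [3] and the references there. Section 7 shows that no dimension-free argument can prove the theorem considered here.

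### 1.2 Our contribution

The proof in [6] passes through eight lemmas and corollaries, one of them imported from [1]. We need two, and prove both in full. There are three simplifications.

1. **Rounding becomes part of the distribution.** Both branches of the algorithm then draw independent copies of one random set, and a single analysis covers them. There is no conversion to an unweighted instance, and no rounding error has to be carried through the sampling argument.
2. **Convexity confines the centers.** If a sample is misleading at any center, it is misleading at one near the optimum. We never need to know where the sampled sets lie.
3. **One random test point detects a misleading sample.** This replaces the recursive ball cover, the imported comparison lemma, and the union bound over the cover.

The algorithm, the two estimates behind Lemma 4 and the use of Markov's inequality come from [6]. The first of those estimates originates in [5]; see also [7, Lemma 2.3]. Applying concentration to differences of distances is the idea of Indyk and Thorup [14]. Localization by convexity is standard in statistics and stochastic programming [9, 13]. The test point uses the volume ratio that underlies the usual bound on nets, in the manner of Blum and Kalai's analysis of universal portfolios [2]. Our contribution is the short proof obtained by combining these ideas.

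## 2 Preliminaries

The input consists of $n$ independent random points. Point $i$ takes one of finitely many locations $q_{i,j}\in\mathbb{R}^d$ with probability $p_{i,j}$, and is absent with the remaining probability. The set $P$ of points that are present is called a *realization*. Let $W=\sum_{i,j}p_{i,j}$. We assume $W>0$, since otherwise every center is optimal. We write $B(x,r)$ for the closed Euclidean ball with center $x$ and radius $r$.

**Definition 1.** *For a finite set $A\subset\mathbb{R}^d$ let $m(x,A)=\max_{a\in A}\|x-a\|$, with $m(x,\emptyset)=0$. The probabilistic smallest enclosing ball problem is to minimize*
$$F(x)=\mathbf{E}[m(x,P)]$$
*over $x\in\mathbb{R}^d$.*

The minimum is attained because $F$ is continuous and tends to infinity with $\|x\|$. For $A\neq\emptyset$ the function $m(\cdot,A)$ is convex, being a maximum of convex functions, and the triangle inequality gives
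$$|m(x,A)-m(y,A)|\;\le\;\|x-y\|\;\le\;m(x,A)+m(y,A).\tag{1}$$
Convexity and both inequalities are preserved when we average over non-empty sets $A$.

A *near-metric* is a non-negative symmetric distance that obeys the triangle inequality. The distance $m(A,A')=\max_{a\in A,\,a'\in A'}\|a-a'\|$ on non-empty finite sets is one: apply the Euclidean triangle inequality through any point of the middle set. Minimizing $\sum_k m(x,S_k)$ over $x\in\mathbb{R}^d$ is therefore a near-metric 1-median problem.

**Fact 2** (Hoeffding [10]). *Let $Z_1,\dots,Z_s$ be independent, with mean $\mu$ and values in an interval of length $L$. For $\tau>0$,*
$$\mathbf{Pr}\Big[\frac1s\sum_{k=1}^s Z_k\le\mu-\tau\Big]\le e^{-2s\tau^2/L^2}.$$

## 3 The algorithm and intuition for the analysis

If points are rarely present, a realization seldom contains two of them, and the algorithm samples single locations. Otherwise non-empty realizations are frequent enough to be sampled directly, and each is rounded to a grid. In both cases the expected distance to a sampled set is nearly proportional to $F$.

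For a non-empty finite set $R$ of diameter $D$, its *rounding* $G(R)$ is the set of midpoints of the occupied cells in a grid of side length $\eta D/\sqrt d$. The grid is placed by any fixed rule depending only on $R$. If $D=0$, let $G(R)=R$.

---

**Algorithm 1** (Feldman, Munteanu and Sohler [6])

Set $\eta=\varepsilon/10$, $\;\varepsilon'=\varepsilon\delta/40$, $\;s=\big\lceil \frac{18}{\eta^2}\big(d\ln\frac3\eta+\ln\frac4\delta\big)\big\rceil$ and $s_2=\lceil 4s/\eta\rceil$.

1. If $W\le\eta$, draw $s$ locations independently, choosing $q_{i,j}$ with probability $p_{i,j}/W$. Let $S_1,\dots,S_s$ be the corresponding singletons.
2. Otherwise, draw $s_2$ independent realizations. Let $S_1,\dots,S_s$ be the roundings of the first $s$ non-empty ones. If there are fewer than $s$, return an arbitrary point.
3. Return the subroutine's $(1+\varepsilon')$-approximate solution to $\min_x\sum_{k=1}^s m(x,S_k)$.

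---

The pseudocode in [6] leaves $s$, $s_2$ and the discarding of empty realizations implicit, and the proof there ends by rescaling its parameters. We have written these choices out, with $\eta$ as the rescaled $\varepsilon$. Our $s$ is within the bound $O_\delta(d\varepsilon^{-2}\log\frac1\varepsilon)$ of [6, Lemma 9]. Apart from its single subroutine call, the algorithm takes time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.

**Theorem 3** ([6, Theorem 3]). *Let $0<\varepsilon,\delta\le\frac12$. Suppose that the subroutine solves any near-metric 1-median problem within a factor $1+\varepsilon'$ with probability at least $1-\delta/4$. Then, on every input, the center $c$ returned by Algorithm 1 satisfies*
$$\mathbf{Pr}\Big[F(c)\le(1+\varepsilon)\min_{x\in\mathbb{R}^d}F(x)\Big]\ge1-\delta.$$

Section 4 relates the sampled sets to $F$, Section 5 proves the sampling result, and Section 6 combines the two. Section 7 is not needed for the proof.

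## 4 The reduction to 1-median

Define a random non-empty set $S$ as follows. If $W\le\eta$, let $S=\{q_{i,j}\}$ with probability $p_{i,j}/W$. Otherwise, let $S$ be distributed as $G(P)$ conditioned on $P\neq\emptyset$. Put
$$f(x)=\mathbf{E}[m(x,S)].$$

**Lemma 4.** *There is a $\kappa>0$ such that $(1-\eta)F(x)\le\kappa f(x)\le(1+\eta)F(x)$ for all $x\in\mathbb{R}^d$.*

*Proof.* Suppose $W\le\eta$. Bounding the maximum distance by the sum of the distances gives
$$F(x)\le\sum_{i,j}p_{i,j}\|x-q_{i,j}\|=Wf(x).$$
The events "point $i$ takes its $j$-th location and all other points are absent" are disjoint. By independence and the union bound, they have probabilities at least $p_{i,j}(1-\eta)$. Hence $F(x)\ge(1-\eta)Wf(x)$, and $\kappa=(1-\eta)W$ works.

Suppose $W>\eta$. Rounding a non-empty set $R$ of diameter $D$ moves each point by at most $\eta D/2$. Also $D\le2m(x,R)$ by the triangle inequality. Thus
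$$|m(x,G(R))-m(x,R)|\le\eta\, m(x,R).$$
Multiply by $\mathbf{Pr}[P=R]$ and sum over $R\ne\emptyset$. This gives the claim with $\kappa=\mathbf{Pr}[P\neq\emptyset]$. □

## 5 The sampling result

Let $S_1,\dots,S_s$ be independent copies of $S$, and let $\hat f(x)=\frac1s\sum_{k=1}^s m(x,S_k)$. Fix any point $c^*\in\mathbb{R}^d$. Call the sample *misleading* if some $x\in\mathbb{R}^d$ satisfies
$$\hat f(x)\le\hat f(c^*)+\eta f(c^*)\qquad\text{and}\qquad f(x)>(1+4\eta)f(c^*).\tag{2}$$

**Lemma 5.** *For $0<\eta\le\frac15$, the sample is misleading with probability at most $(3/\eta)^d\,e^{-s\eta^2/18}$.*

*Proof.* If $f(c^*)=0$, then almost surely $S=\{c^*\}$, so $\hat f=f$ and (2) is impossible. Otherwise scale the space so that $f(c^*)=1$. Let
$$\Delta(y)=\big(f(y)-f(c^*)\big)-\big(\hat f(y)-\hat f(c^*)\big).$$
Draw a test point $Y$ uniformly from $B(c^*,3)$, independently of the sample. We estimate $\mathbf{Pr}[\Delta(Y)\ge\eta]$ in two ways.

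*Fix the test point $Y=y$.* The differences $m(y,S_k)-m(c^*,S_k)$ are independent, have mean $f(y)-f(c^*)$, and lie in $[-3,3]$ by (1). By Fact 2, $\Delta(y)\ge\eta$ has probability at most $e^{-s\eta^2/18}$.

*Fix a misleading sample,* and take $x$ as in (2). Move $x$ along the segment toward $c^*$ until $f(x)=1+4\eta$. Since $\hat f$ is convex, we still have $\hat f(x)\le\hat f(c^*)+\eta$, and so $\Delta(x)\ge3\eta$. By (1) the function $\Delta$ is 2-Lipschitz, so $\Delta\ge\eta$ on all of $B(x,\eta)$. Again by (1),
$$\|x-c^*\|\le f(x)+f(c^*)=2+4\eta\le3-\eta.$$
Hence $B(x,\eta)\subseteq B(c^*,3)$, and $Y$ falls into $B(x,\eta)$ with probability $(\eta/3)^d$.

Together, the two estimates give
$$\mathbf{Pr}[\text{the sample is misleading}]\cdot(\eta/3)^d\;\le\;\mathbf{Pr}[\Delta(Y)\ge\eta]\;\le\;e^{-s\eta^2/18}.\qquad\square$$

## 6 Proof of Theorem 3

*Proof.* If $W>\eta$, a realization is non-empty with probability at least $1-e^{-W}\ge\eta/2$. Since $s/s_2\le\eta/4$, Fact 2 shows that Step 2 finds fewer than $s$ non-empty realizations with probability at most
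$$e^{-s_2\eta^2/8}\le e^{-s\eta/2}\le\delta/4.$$
In this branch, condition on which realizations are non-empty, and assume there are at least $s$ of them. In either branch, $S_1,\dots,S_s$ are now independent copies of $S$.

Let $c^*$ minimize $F$. Each of the following statements fails with probability at most $\delta/4$.

- The sample is not misleading, by Lemma 5 and the choice of $s$.
- $\hat f(c^*)\le\frac4\delta f(c^*)$, by Markov's inequality.
- $\hat f(c)\le(1+\varepsilon')\hat f(c^*)$, by the assumption on the subroutine.

So with total probability at least $1-\delta$, the algorithm reaches Step 3 and all three hold. Since $4\varepsilon'/\delta=\eta$, the last two give $\hat f(c)\le\hat f(c^*)+\eta f(c^*)$. The first then gives $f(c)\le(1+4\eta)f(c^*)$. By Lemma 4 and $\eta\le\frac1{20}$,
$$F(c)\le\frac{(1+4\eta)(1+\eta)}{1-\eta}\,F(c^*)\le(1+10\eta)F(c^*)=(1+\varepsilon)F(c^*).\qquad\square$$

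## 7 Extensions and limits

The proof applies to any rounding that treats each draw of the $n$ points separately, by a fixed rule, and moves each point by at most $\eta D/2$. This is the property that the streaming grid of [6, Section 7] is designed to have. Moreover, Lemma 5 does not require $c^*$ to be optimal. Theorem 3 therefore remains true if both the problem and the subroutine restrict the center to the same non-empty closed set.

The dimension enters the sample size only through the volume ratio in Lemma 5. One might hope to shorten the proof further by removing this dependence. The next result shows that it is necessary.

**Proposition 6.** *Let $0<\delta\le\frac12$ and $0<\varepsilon\le\delta/2000$. Run Algorithm 1 with grids anchored at the origin and with a sample size $1\le s\le(d-1)/45$. There are an input and an always $(1+\varepsilon')$-approximate subroutine for which $F(c)>(1+\varepsilon)\min_xF(x)$ with probability greater than $\frac12$.*

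*Proof.* Fix a unit vector $w$. There is a set $V$ of $2^s$ unit vectors orthogonal to $w$ with pairwise inner products at most $\frac14$. Indeed, by Fact 2 and the union bound, normalized random sign vectors in $w^\perp$ fail to have this property with probability at most $4^se^{-(d-1)/32}<1$.

Put $t=8\varepsilon$. The input consists of the points $w$ and $-w$, which are always present, and the points $(1-t/2)u$ for $u\in V$, each present with probability $\frac12$. Then $F(0)=1$. Every realization has diameter 2, so all use the same grid, and rounding moves each point by at most $\eta$. Write the rounded images of $\pm w$ as $o\pm h$, so that $\|o\|\le\eta$ and $\|h-w\|\le\eta$. Both images belong to every $S_k$, and hence $\min_x\hat f(x)\ge\|h\|\ge1-\eta$.

With probability $1-(1-2^{-s})^{2^s}>\frac12$, some point $(1-t/2)v$ with $v\in V$ is absent from all $s$ realizations that are used. In that case let $x=o-tv$. Its squared distance to each of $o\pm h$ is at most
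$$\|h\|^2+t^2+2t\eta\le\|h\|^2+66\varepsilon^2\le(1+\varepsilon')^2\|h\|^2.$$
For $u\ne v$, its distance to the rounded image of $(1-t/2)u$ is at most
$$\|(1-t/2)u+tv\|+2\eta\le\sqrt{1-t/2+t^2}+2\eta\le1-\eta.$$
Thus $\hat f(x)\le(1+\varepsilon')\|h\|$, and the subroutine may return $x$.

However, $-tv$ is at distance at least 1 from $w$ and at distance $1+t/2$ from $(1-t/2)v$. By (1),
$$F(x)\ge F(-tv)-\eta\ge1+t/4-\eta>1+\varepsilon.\qquad\square$$

## 8 Conclusion

The theorem of Feldman, Munteanu and Sohler follows from two observations. First, their algorithm samples a random set whose expected distance is nearly proportional to the objective. Second, a sample that misjudges one center misjudges a whole ball of centers near the optimum, where an independent test point can detect the error. The argument gives explicit constants, and the linear dependence of its sample size on the dimension cannot be improved for this algorithm.
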